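# LARGEST MAXISETS AND MODEL SELECTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the maxiset of an estimation procedure can be. Given any closed group of permutations of the wavelet coefficients within levels, we exhibit an approximation space which contains the maxiset of every procedure, up to a set of measure zero on each orbit. Every symmetric procedure is dominated, at all rates at once, by a model selection estimator with penalty proportional to the dimension. We characterize the groups for which a largest maxiset exists, and show that an explicit penalty then attains it. This gives maxisets strictly larger than that of Massart's strategy. We also find the largest maxiset in a sampled regression model.

## 1. Introduction

Linear, thresholding, Bayesian and penalized rules are often minimax on the same Besov balls, so the minimax criterion does not separate them. The maxiset approach of [Cohen et al., 2001a] and [Kerkyacharian and Picard, 2000] does: one fixes a rate and compares the sets of functions on which the procedures reach it.

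A model selection estimator is built from least squares estimators $\hat s_m$ on spaces of dimension $D_m$, $m\in\mathcal M$, by setting

$$\hat s^{\mathcal M}=\hat s_{\hat m},\qquad \hat m=\arg\min_{m\in\mathcal M}\left[-\|\hat s_m\|^2+KD_m/n\right].\tag{1.1}$$

Theorem 3.2 of [Autin et al., preprint] describes its maxiset $\mathcal W^\alpha_{2,\infty}$ at the rate $n^{-2\alpha/(2\alpha+1)}$ when $\mathcal M$ is Massart's collection of wavelet models. In [Autin et al., 2010], the maxiset of a general collection is identified with an approximation space, for a large enough penalty. These results concern a given collection. They do not say how large a maxiset can be, or whether anything is gained by leaving model selection. Answers of this kind are known within particular families of shrinkage rules; see [Autin et al., 2006], [Autin, 2008] and [Autin et al., 2011].

Some care is needed in posing the question, since each function lies in the maxiset of a constant estimator. We use symmetry. Let $G$ be a group of permutations of the wavelet indices within levels. Call a procedure symmetric if its risk is unchanged when the coefficients of the signal are permuted by $G$ or change sign. To a finite set $m$ of indices, with orbit $Gm$, attach the complexity

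$$\Delta(m)=|m|+\log|Gm|,\tag{1.2}$$

and let $\mathcal A_G$ be the corresponding approximation space. For every $G$ we prove the following.

1. The maxiset of any procedure, symmetric or not, is contained in $\mathcal A_G$ up to a set of measure zero on every orbit (Theorem 3.3).
2. Up to such a set, it is contained in the maxiset of an estimator (1.1). For symmetric procedures there is no exceptional set (Theorem 4.1).
3. A largest maxiset exists among symmetric procedures if and only if $\Delta$ dominates the chi-square process. It then equals $\mathcal A_G$ and is attained by the penalty $K\Delta(m)/n$. Otherwise every symmetric procedure can be strictly improved (Theorem 4.2).

The full permutation group and the group of the dyadic tree fall in the first case of this alternative, and cyclic shifts fall in the second. The first two groups give maxisets $\mathcal L^\alpha$ and $\mathcal T^\alpha$ with

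$$\mathcal W^\alpha_{2,\infty}\subsetneq\mathcal L^\alpha\subsetneq\mathcal T^\alpha.$$

Several ingredients come from earlier work. The use of sign changes goes back to [Donoho, 1993]. Comparison with permutation invariant rules is classical in compound decision theory; see [Zhang, 2005] and [Weinstein, 2021]. The orbit count in Lemma 3.1 is the one used for graphs in [Mossel et al., 2022], and [Lee et al., 2025] study the related recovery of a planted graph. Lemma 3.2 is in the spirit of [Yang and Barron, 1999]. The estimators in our two positive examples are essentially those of [Birgé and Massart, 2001] and [Donoho, 1997], and tree approximation is studied in [Cohen et al., 2001b]. For large $K$, the maxiset of the tree estimator also follows from [Autin et al., 2010]. Our contribution is the three general statements above and the regression result.

Section 2 gives the definitions. Section 3 bounds the maxiset of an arbitrary procedure. Section 4 treats model selection in the white noise model. Section 5 treats regression, where [Autin et al., preprint] point to discretization as an obstacle to maxiset results for model selection.

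## 2. The maxiset point of view and symmetries

Let $\Lambda$ consist of the root $o=(-1,0)$ and the nodes $u=(j,k)$, $j\ge0$, $0\le k<2^j$. We call $j=j(u)$ the level of $u$. The set $\Lambda_J$ of nodes of level less than $J$ has $2^J$ elements.

Fix an integer $r\ge1$ and an orthonormal basis $(\psi_{u,l})_{u\in\Lambda,\,1\le l\le r}$ of $\mathbb L_2([0,1])$. Periodized wavelets correspond to $r=1$, and larger values serve in Section 5. We write $\beta_u(s)\in\mathbb R^r$ for the coefficients of $s$ at $u$. For a finite set $m\subset\Lambda$, let $S_m$ be the span of the corresponding basis functions, $D_m=r|m|$ its dimension, and $s_m$ the projection of $s$ on $S_m$.

In the white noise model $dY_t=s(t)dt+n^{-1/2}dW_t$, we observe $\beta_u(s)+n^{-1/2}z_u$, with independent standard Gaussian vectors $z_u$. The laws $P_s^n$ of the data satisfy

$$\mathrm{KL}(P_s^n,P_t^n)=\frac n2\|s-t\|^2.\tag{2.1}$$

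A procedure is a sequence $\tilde s=(\tilde s_n)$ of estimators, with risk $\mathcal R_n(\tilde s,s)=\mathbb E_s\|\tilde s_n-s\|^2$. By (2.1) and Pinsker's inequality, $s\mapsto\mathbb E_s\min(M,\|\tilde s_n-s\|^2)$ is continuous for each $M$. Hence the risk is lower semicontinuous.

A *rate* is a positive nonincreasing sequence $\rho$ such that $\rho_k\le c(n/k)^\gamma\rho_n$ for all $k\le n$, with some $c>0$ and $\gamma<1$. This includes $\rho_n^{(\alpha)}=n^{-2\alpha/(2\alpha+1)}$ for every $\alpha>0$, and its usual logarithmic variants. Throughout, $C$ is a constant that depends on neither $n$ nor $s$ and may change from line to line. Every rate satisfies

$$\log(2n)\le Cn\rho_n,\qquad \rho_n\le C\rho_{2n},\qquad \sum_{i=0}^p2^i\rho_{2^i}\le C2^p\rho_{2^p}.\tag{2.2}$$

The maxiset $MS(\tilde s,\rho)$ is the union over $R>0$ of the closed sets

$$MS(\tilde s,\rho)(R)=\{s:\ \|s\|^2\le R,\ \ \mathcal R_n(\tilde s,s)\le R\rho_n\text{ for all }n\},$$

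called its balls. All our balls include a bound on $\|s\|$. Equality between a maxiset and a space means that each ball of either is contained in a ball of the other.

Let $G_{\rm lev}$ be the compact group of permutations of $\Lambda$ that preserve each level, and let $G$ be any closed subgroup. Let $\bar G$ be the compact group of isometries $g=(\xi,\pi)$, with $\xi\in\{-1,1\}^\Lambda$ and $\pi\in G$, defined by

$$\beta_{\pi u}(gs)=\xi_u\beta_u(s).$$

Under its Haar probability $\mu$, the permutation $\pi$ is Haar distributed and the $\xi_u$ are independent fair signs, independent of $\pi$.

A procedure is *$G$-symmetric* if $\mathcal R_n(\tilde s,gs)=\mathcal R_n(\tilde s,s)$ for all $n,s$ and $g\in\bar G$. A Borel set $E\subset\mathbb L_2$ is *$G$-negligible* if $\mu\{g:gs\in E\}=0$ for every $s$. Equivalently, $E$ is null for every $\bar G$-invariant prior.

The complexity (1.2) is $G$-invariant and satisfies $\Delta(m\cup m')\le\Delta(m)+\Delta(m')$. Put

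$$Q_n(s)=\inf_m\left[\|s-s_m\|^2+\Delta(m)/n\right],$$

where $m$ ranges over all finite sets, including the empty one. The $\bar G$-invariant space $\mathcal A_G(\rho)$ is the union of the balls

$$\mathcal A_G(\rho)(R)=\{s:\ \|s\|^2\le R,\ \ Q_n(s)\le R\rho_n\text{ for all }n\}.$$

We write $\mathcal A_G^\alpha$ when $\rho=\rho^{(\alpha)}$. Taking $N$ of order $n^{1/(2\alpha+1)}$ gives, with comparable balls,

$$\mathcal A_G^\alpha=\Big\{s:\ \sup_{N\ge1}N^\alpha\inf_{\Delta(m)\le N}\|s-s_m\|<\infty\Big\}.\tag{2.3}$$

We shall use the following case of Theorem 4.2 of [Massart, 2007]. Let $\mathcal M$ be a countable collection of models of positive dimension with $\Sigma=\sum_{m\in\mathcal M}e^{-\kappa D_m}<\infty$, and let $K>(1+\sqrt{2\kappa})^2$. Then the estimator (1.1) exists and is unique almost surely, and

$$\mathcal R_n(\hat s^{\mathcal M},s)\le C(K,\kappa)\Big(\inf_{m\in\mathcal M}\left[\|s-s_m\|^2+D_m/n\right]+\frac{1+\Sigma}n\Big).\tag{2.4}$$

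The same holds in Gaussian regression on a fixed design, with the empirical norm. In the white noise model, uniqueness shows that $\hat s^{\mathcal M}$ is $G$-symmetric whenever $\mathcal M$ is $G$-invariant.

## 3. Ideal maxisets for arbitrary procedures

In this section we bound all maxisets at once. The only property of the observations that we use is (2.1). The first lemma shows that $Q_n(s)$ controls how spread out the orbit of $s$ is.

**Lemma 3.1.** *For all $s,x\in\mathbb L_2$ and $n\ge1$,*

$$\int e^{-4n\|gs-x\|^2}d\mu(g)\le e^{-nQ_n(s)/16}.$$

**Proof:** Since $nQ_n(s)=Q_1(\sqrt n\,s)$, we may take $n=1$. Write $\beta_u=\beta_u(s)$ and define

$$e^{-\Phi}=\int e^{-2\|gs-s\|^2}d\mu(g),\qquad V=\sum_u\min(1,|\beta_u|^2).$$

We have $2\|gs-g's\|^2\le4\|gs-x\|^2+4\|g's-x\|^2$. By invariance of $\mu$, the square of the integral in the statement is therefore at most $e^{-\Phi}$. It suffices to prove $Q_1(s)\le8\Phi$.

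We first use the signs. Given $\pi$, the coefficients of $gs$ are independent. For each $u$, at least one of the two signs gives $|\beta_u(gs)-\beta_u|\ge|\beta_u|$. So

$$e^{-\Phi}\le\prod_u\frac{1+e^{-2|\beta_u|^2}}2\le e^{-V/2}.\tag{3.1}$$

The last inequality holds because $y\mapsto-\log((1+e^{-2y})/2)$ is concave and increasing, vanishes at $0$, and exceeds $1/2$ at $1$.

We next use the permutations. Let $L=\{u:|\beta_u|>1\}$, so that $|L|\le V$, and consider the random set $A=L\cap\pi L$. If $u\in L\setminus A$, then $|\beta_u(gs)|\le1$, and thus $|\beta_u|^2\le2|\beta_u(gs)-\beta_u|^2+2$. Choosing $m=A$ gives

$$\begin{aligned}Q_1(s)&\le\sum_{u\notin L}|\beta_u|^2+2\|gs-s\|^2+2|L\setminus A|+|A|+\log|GA|\\&\le2V+2\|gs-s\|^2+\log|GA|.\end{aligned}\tag{3.2}$$

Fix $B\subset L$. The event $A=B$ implies $\pi^{-1}B\subset L$, and $\pi^{-1}B$ is uniform on $GB$. Hence $\mu(A=B)\le2^{|L|}/|GB|$. Summing over $B$ gives $\int|GA|\,d\mu\le4^{|L|}\le4^V$.

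By (3.2), it follows that $e^{-\Phi}\le e^{2V-Q_1(s)}4^V$. Together with (3.1), this yields

$$Q_1(s)\le\Phi+(2+\log4)V\le(5+2\log4)\Phi\le8\Phi.\qquad\square$$

The second lemma turns a procedure into a prior. Given $\tilde s$, put

$$H_p(s)=\frac{\|s\|^2}2+4\sum_{i=0}^p2^i\,\mathcal R_{2^i}(\tilde s,s).$$

By (2.2),

$$H_p(s)\le CR\,n\rho_n\qquad\text{for }n=2^p\text{ and }s\in MS(\tilde s,\rho)(R).\tag{3.3}$$

**Lemma 3.2.** *Let $n=2^p$. There is a probability $\nu_p$ on $\mathbb L_2$ such that, for all $s$,*

$$\int e^{-4n\|x-s\|^2}d\nu_p(x)\ge e^{-H_p(s)}.$$

*For $N\ge1$, any subset of $\{H_p\le N\}$ whose points are at mutual distances greater than $2\sqrt{N/n}$ has at most $2e^N$ elements.*

**Proof:** Let $P'$ be the law of the following Markov chain $(Y^0,\dots,Y^p)$. The variable $Y^0$ has law $P_0^1$. Given the past, $Y^i$ has law $P_t^{2^i}$ with $t=\tilde s_{2^{i-1}}(Y^{i-1})$. Let $\nu_p$ be the law of $\tilde s_n(Y^p)$ under $P'$.

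Suppose $H_p(s)<\infty$ and put $P=\bigotimes_{i=0}^pP_s^{2^i}$. The chain rule and (2.1) give

$$\mathrm{KL}(P,P')=\frac{\|s\|^2}2+\sum_{i=0}^{p-1}2^i\,\mathcal R_{2^i}(\tilde s,s).$$

For $F=4n\|\tilde s_n(Y^p)-s\|^2$, Jensen's inequality gives

$$\log\mathbb E_{P'}e^{-F}\ge-\mathbb E_PF-\mathrm{KL}(P,P')\ge-H_p(s).$$

This is the first claim. If $H_p(s)\le N$, it shows that the closed ball with center $s$ and radius $\sqrt{N/n}$ has $\nu_p$-measure at least $e^{-N}-e^{-4N}\ge e^{-N}/2$. At most $2e^N$ such balls can be disjoint. □

**Theorem 3.3.** *For every procedure $\tilde s$ and every rate $\rho$, the set*

$$MS(\tilde s,\rho)\setminus\mathcal A_G(\rho)$$

*is $G$-negligible. If $\tilde s$ is $G$-symmetric, then $MS(\tilde s,\rho)(R)\subset\mathcal A_G(\rho)(CR)$, where $C$ depends only on $\rho$.*

**Proof:** Apply Lemma 3.2 at $gs$, integrate over $g$, and use Fubini's theorem and Lemma 3.1. For $n=2^p$ we obtain

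$$\int e^{-H_p(gs)}d\mu(g)\le e^{-nQ_n(s)/16}.$$

Suppose that $\mu\{g:gs\in MS(\tilde s,\rho)\}>0$. Then $E=\{g:gs\in MS(\tilde s,\rho)(R)\}$ has positive measure for some $R$. By (3.3),

$$Q_n(s)\le CR\rho_n+\frac{16}n\log\frac1{\mu(E)}$$

for all powers of two $n$. Since $Q_n$ is nonincreasing in $n$, (2.2) shows that $s\in\mathcal A_G(\rho)$. The whole orbit of $s$ then lies in $\mathcal A_G(\rho)$, which proves the first claim.

If $\tilde s$ is symmetric and $s\in MS(\tilde s,\rho)(R)$, then $E=\bar G$, which gives the second. □

## 4. Largest maxisets for model selection in the white noise model

We first show that nothing is lost by restricting attention to the estimators (1.1).

**Theorem 4.1.** *For every procedure $\tilde s$, there is a $G$-invariant collection $\mathcal M$, independent of $n$, with $\sum_{m\in\mathcal M}e^{-3D_m}<\infty$, such that for every $K\ge12$ and every rate $\rho$,*

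$$MS(\tilde s,\rho)\cap\mathcal A_G(\rho)\ \subset\ MS(\hat s^{\mathcal M},\rho)\ \subset\ \mathcal A_G(\rho).$$

*In particular, $MS(\tilde s,\rho)\setminus MS(\hat s^{\mathcal M},\rho)$ is $G$-negligible, and it is empty if $\tilde s$ is $G$-symmetric.*

**Proof:** For $J\ge0$, $N=2^J$, $0\le p\le N$ and $n=2^p$, put

$$\Theta_{J,p}=\{s:\ H_p(s)\le N,\ \ nQ_n(s)<N\}.$$

Choose a maximal subset of $\Theta_{J,p}$ with mutual distances greater than $2\sqrt{N/n}$. By Lemma 3.2 it has at most $2e^N$ points. For each such point $t$, choose $m_t$ with

$$n\|t-t_{m_t}\|^2+\Delta(m_t)<N.$$

Let $\mathcal M$ consist of $\Lambda_0$ and of all the sets $\Lambda_J\cup\pi m_t$, as $J,p,t$ and $\pi\in G$ vary. This collection is $G$-invariant.

Since $|Gm_t|\le e^N$, a given $J$ contributes at most $2(N+1)e^{2N}$ sets. Their cardinalities lie between $N$ and $2N$. Hence $\sum_me^{-3D_m}<\infty$, and (2.4) applies because $12>(1+\sqrt6)^2$. The estimator is symmetric, so Theorem 3.3 gives the second inclusion.

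Now let $s\in MS(\tilde s,\rho)(R)\cap\mathcal A_G(\rho)(R)$ and $n=2^p$. By (2.2) and (3.3), there is $N=2^J\le C(1+R)n\rho_n$ such that $p\le N$ and $s\in\Theta_{J,p}$. One of the chosen points $t$ is within $2\sqrt{N/n}$ of $s$. For $m=\Lambda_J\cup m_t$ we get

$$\|s-s_m\|^2+D_m/n\le(9+2r)N/n\le C(1+R)\rho_n.$$

The infimum in (2.4) is nonincreasing in $n$, so it is at most $C(1+R)\rho_n$ for all $n$. This proves the first inclusion. The last assertion follows from Theorem 3.3. □

Applying this theorem to constant procedures shows that $\mathcal A_G(\rho)$ is exactly the union of the maxisets of the $G$-symmetric procedures. We now decide when one procedure attains this union. Put $\chi_m^2=\sum_{u\in m}|z_u|^2$, and define

$$\hat s^G=\hat s_{\hat m},\qquad\hat m=\arg\min_{m\subset\Lambda\text{ finite}}\left[-\|\hat s_m\|^2+K\Delta(m)/n\right].$$

**Theorem 4.2.** *The following statements are equivalent.*

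*(a) For some $\alpha>0$, there is a procedure whose maxiset at the rate $\rho^{(\alpha)}$ contains, as a set, that of every $G$-symmetric procedure.*

*(b) There is $\kappa>0$ such that $\mathbb E\sup_m\left[\chi_m^2-\kappa\Delta(m)\right]<\infty$.*

*(c) For all large enough $K$, the estimator $\hat s^G$ is almost surely well defined, is $G$-symmetric, and satisfies*

$$MS(\hat s^G,\rho)=\mathcal A_G(\rho)\quad\text{for every rate }\rho.$$

*Under (b), any $K\ge4\kappa$ is suitable. If these statements fail, then for every $\alpha>0$ the maxiset at the rate $\rho^{(\alpha)}$ of each $G$-symmetric procedure is strictly contained in that of a $G$-symmetric estimator (1.1).*

**Proof:** Theorem 3.3 shows that (c) implies (a).

*(b) implies (c).* Let $Z\ge0$ be the supremum in (b), and let $K\ge4\kappa$. For each $N$, only finitely many nodes belong to sets with $\Delta(m)\le N$, since otherwise $Z=\infty$ almost surely. The criterion is at least

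$$-2\|s\|^2-2Z/n+(K-2\kappa)\Delta(m)/n,$$

so it has a minimizer. The minimizer is almost surely unique, because the criteria of two distinct sets differ by a nonconstant polynomial in Gaussian variables. Thus $\hat s=\hat s^G$ is symmetric, and Theorem 3.3 gives one inclusion.

For the other, write $W(f)=\int f\,dW$. The definition of $\hat m$ gives, for every $m$,

$$\|\hat s-s\|^2+\frac{K\Delta(\hat m)}n\le\|s_m-s\|^2+\frac{K\Delta(m)}n+\frac2{\sqrt n}W(\hat s-s_m).$$

The last term is at most $\frac14\|\hat s-s_m\|^2+\frac4n(\chi_m^2+\chi_{\hat m}^2)$, hence at most

$$\frac12\|\hat s-s\|^2+\frac12\|s_m-s\|^2+\frac4n\left(\kappa\Delta(m)+\kappa\Delta(\hat m)+2Z\right).$$

Therefore $\|\hat s-s\|^2\le3\|s-s_m\|^2+4K\Delta(m)/n+16Z/n$. It follows that $\mathcal R_n(\hat s,s)\le C(Q_n(s)+1/n)$, which proves (c).

*(a) implies (b).* Let $\tilde s$ be given by (a). By the observation following Theorem 4.1, $\mathcal A_G^\alpha\subset MS(\tilde s,\rho^{(\alpha)})$. We first make this inclusion uniform.

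For $k\ge0$, let $U_k$ be the union of the unit balls of the spaces $S_m$ with $\Delta(m)\le2^k$. Give each $U_k$ the discrete topology. The product $\prod_kU_k$ is completely metrizable, and the map

$$(x_k)\longmapsto\sum_k2^{-k\alpha}x_k$$

is continuous into $\mathbb L_2$. By subadditivity of $\Delta$ and (2.3), its values lie in $\mathcal A_G^\alpha$. The preimages of the closed sets $MS(\tilde s,\rho^{(\alpha)})(R)$, $R\in\mathbb N$, thus cover the product. By Baire's theorem, one of them contains a cylinder. So there are $s_*$, $R$ and $k_0$ such that

$$s_*+2^{-k\alpha}U_k\subset MS(\tilde s,\rho^{(\alpha)})(R)\qquad\text{for all }k\ge k_0.$$

From now on, constants may depend on $R$ but not on $k$. Apply Lemma 3.2 with $N=CRn^{1/(2\alpha+1)}$, as allowed by (3.3), where $n$ is the least power of two with $2\sqrt{N/n}\le2^{-k\alpha}/4$. Then $N\le C2^k$. Thus, for $k\ge k_0$, every subset of $U_k$ with mutual distances greater than $1/4$ has at most $\exp(C2^k)$ points.

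Put

$$M_k=\sup_{x\in U_k}W(x)=\sup_{\Delta(m)\le2^k}\chi_m,\qquad w_k=\mathbb EM_k.$$

The packing bound has two consequences. First, at most $\exp(C2^k)$ basis functions lie in $U_k$. Each model in $U_k$ has dimension at most $r2^k$, so the Gaussian maximal inequality gives the crude bound $w_k\le C2^k$.

Second, $U_k$ contains a $1/4$-net with at most $\exp(C2^k)$ points. By subadditivity of $\Delta$, the difference between a point of $U_k$ and a nearest point of the net lies in $\frac14U_{k+1}$. Hence

$$w_k\le C2^{k/2}+\tfrac14w_{k+1}.$$

We iterate this inequality. The remainder $4^{-l}w_{k+l}$ tends to zero by the crude bound. So $w_k\le C2^{k/2}$ for $k\ge k_0$, and then for all $k$ by monotonicity.

Gaussian concentration gives $\mathbb P(M_k>w_k+y)\le e^{-y^2/2}$ for $y>0$. Since $M_k^2\le2w_k^2+2(M_k-w_k)_+^2$,

$$\sum_k\mathbb E\left(M_k^2-2w_k^2-2^{k+1}\right)_+\le\sum_k4e^{-2^{k-1}}<\infty.$$

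Every nonempty $m$ satisfies $\Delta(m)\le2^k\le2\Delta(m)$ for some $k\ge0$. This proves (b).

Finally, suppose that (a) fails and that $\tilde s$ is symmetric. By Theorem 3.3 there is $s\in\mathcal A_G^\alpha\setminus MS(\tilde s,\rho^{(\alpha)})$. Take the union of the two collections built in Theorem 4.1 for $\tilde s$ and for the constant procedure equal to $s$. The infimum in (2.4) can only decrease when the collection is enlarged. So the resulting maxiset contains both $MS(\tilde s,\rho^{(\alpha)})$ and $s$. □

Let us apply this criterion. The parent of $(j,k)$, $j\ge0$, is $(j-1,\lfloor k/2\rfloor)$. A *tree* is a finite set containing $o$ and closed under taking parents. Trees are counted by the Catalan numbers, which gives

$$\sum_T4^{-|T|}=1/2.\tag{4.1}$$

Let $G_{\rm tree}\subset G_{\rm lev}$ be the group preserving the parent relation. Thresholding with level-dependent thresholds is $G_{\rm lev}$-symmetric, as are the two wavelet estimators of [Autin et al., preprint] in a periodized basis. These rules, and also thresholding by dyadic blocks and the hard tree rule of [Autin, 2008], are $G_{\rm tree}$-symmetric.

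Write $|\beta_{j(1)}|\ge|\beta_{j(2)}|\ge\cdots$ for the reordered coefficients at level $j$, and define

$$\mathcal T^\alpha=\Big\{s:\ \sup_{N\ge1}N^\alpha\inf_{T\text{ tree},\,|T|\le N}\|s-s_T\|<\infty\Big\},$$

$$\mathcal L^\alpha=\Big\{s:\ \sup_n\,n^{\frac{2\alpha}{2\alpha+1}}\sum_{j\ge0}\sum_{k=1}^{2^j}\min\Big(|\beta_{j(k)}|^2,\frac{\log(e2^j/k)}n\Big)<\infty\Big\}.$$

**Theorem 4.3.** *(i) Condition (b) holds whenever $G\supset G_{\rm tree}$.*

*(ii) At the rate $\rho^{(\alpha)}$, the largest maxiset is $\mathcal T^\alpha$ for $G_{\rm tree}$ and $\mathcal L^\alpha$ for $G_{\rm lev}$. The former is also attained by (1.1) on the collection of trees, for any $K>(1+\sqrt{2\log4})^2$.*

*(iii) Let $G_j$ be the group induced by $G$ on level $j$. If $\liminf_j2^{-j}\log|G_j|=0$, as for cyclic shifts, then (b) fails.*

**Proof:** Take $G=G_{\rm tree}$ first. By (4.1), $|GT|\le4^{|T|}$ for every tree, so $\Delta(T)\le3|T|$.

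Conversely, let $m\neq\emptyset$ and let $T(m)$ be the smallest tree containing it. Suppose that $T(m)$ has $a$ leaves, and $b$ nodes other than $o$ with exactly one child. Its leaves lie in $m$ and it has $a-1$ nodes with two children, so $|T(m)|\le2|m|+b$.

Count the images of subtrees from the leaves upwards. At a node other than $o$ with one child, their number doubles. At a node with two children, it is at least the product of the two numbers below. Thus $|GT(m)|\ge2^b$. The map $m\mapsto T(m)$ commutes with $G$, so $|Gm|\ge|GT(m)|$. We have shown

$$\Delta(T)\le3|T|,\qquad|T(m)|\le2\Delta(m).\tag{4.2}$$

With (2.3), this gives $\mathcal A_G^\alpha=\mathcal T^\alpha$. The assertion about (1.1) follows from (2.4), (4.1) and Theorem 3.3.

We have $\mathbb Ee^{\chi_m^2/4}=2^{r|m|/2}$. For $\kappa=2r+8\log8$, the supremum $Z$ in (b) therefore satisfies

$$\mathbb Ee^{Z/4}\le\sum_m8^{-2\Delta(m)}\le1+\sum_T2^{|T|}8^{-|T|}<\infty.$$

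Enlarging $G$ increases $\Delta$, so (i) follows.

For $G_{\rm lev}$, the quantity $Q_n(s)$ is a sum over levels, and the root contributes at most $1/n$. Fix $j\ge0$, and put $M=2^j$, $y_k=|\beta_{j(k)}|^2$ and $\lambda_k=\log(eM/k)$. We must compare

$$q=\min_{0\le d\le M}\Big[\sum_{k>d}y_k+\frac1n\Big(d+\log\binom Md\Big)\Big]\quad\text{and}\quad q'=\sum_k\min(y_k,\lambda_k/n).$$

For $d\ge1$,

$$d\lambda_d\le d+\log\binom Md\le2d\lambda_d,\qquad\sum_{k\le d}\lambda_k\le2d\lambda_d.\tag{4.3}$$

Hence $q'\le2q$. Now let $d$ be the last index with $y_d>\lambda_d/n$, or $0$ if there is none. The first $d$ terms of $q'$ are at least $\lambda_d/n$, and the others equal $y_k$. Hence $q\le2q'$, which completes (ii).

For (iii), let $d=1+\lfloor\log|G_j|\rfloor$. Every set of $d$ nodes of level $j$ has complexity at most $2d$. Take $d$ disjoint blocks of $\lfloor2^j/d\rfloor$ nodes, and select the largest $|z_u|$ in each. The expectation in (b) is at least $d(\mathbb E\max_u|z_u|^2-2\kappa)$, where the maximum is over one block. The block size tends to infinity along a subsequence, so this expectation is infinite. □

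We now compare these spaces with the maxiset of Massart's strategy, taking $r=1$. For $\theta>2$, a Massart model of order $J$ consists of $\Lambda_J$ and of $\lfloor2^J(j-J+1)^{-\theta}\rfloor$ nodes at each level $j\ge J$; see [Autin et al., 2010, Section 3.3]. The space $\mathcal W^\alpha_{2,\infty}(\theta)$ consists of the functions that these models approximate with error $O(2^{-J\alpha})$.

**Proposition 4.4.** *For every $\alpha>0$,*

$$\bigcup_{\theta>2}\mathcal W^\alpha_{2,\infty}(\theta)\subsetneq\mathcal L^\alpha\subsetneq\mathcal T^\alpha.$$

*More precisely, for $a>0$ the function $f_a=\sum_{j\ge1}j^{-a-1/2}\psi_{j0}$ belongs to $\mathcal W^\alpha_{2,\infty}(\theta)$, $\mathcal L^\alpha$, $\mathcal T^\alpha$ if and only if $\alpha\le a/\theta$, $\alpha\le a/2$, $\alpha\le a$, respectively.*

**Proof:** The function $x\log(eM/x)$ increases on $(0,M]$. By (4.3), a Massart model of order $J$ therefore has $G_{\rm lev}$-complexity at most

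$$2^J\Big(1+2\sum_{l\ge0}\frac{1+l\log2+\theta\log(l+1)}{(l+1)^\theta}\Big)\le C2^J.$$

This gives the first inclusion. The second follows from $G_{\rm tree}\subset G_{\rm lev}$.

A set meeting at most $\ell$ levels approximates $f_a$ with error at least of order $\ell^{-a}$. This order is attained by the first $\ell$ nodes of the branch $k=0$. A Massart model of order $J$ meets $O(2^{J/\theta})$ levels. A set of $G_{\rm lev}$-complexity at most $N$ meets $O(\sqrt N)$ levels, since meeting level $j\ge0$ costs at least $1+j\log2$. A tree with $N$ nodes meets at most $N$ levels. In each case, an initial segment of the branch with length of that order fits in such a set.

This proves the three criteria. The functions $f_{2\alpha}$ and $f_\alpha$ show that the inclusions are strict. □

So Massart's strategy can be improved by a power of $n$ on some functions, even within its own symmetry class.

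## 5. Largest maxiset for model selection in the regression model

We now observe the pairs $(X_i,Y_i)$, where

$$Y_i=s(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

and the $\varepsilon_i$ are independent standard Gaussian variables, independent of the design. Either the $X_i$ are independent and uniform on $[0,1)$, or they form the shifted grid $X_i=(i-1+U)/n$, with $U$ uniform on $[0,1)$. We assume only that $s\in\mathbb L_2$, and we keep the integrated loss.

Put $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. For both designs $\mathbb E\|f\|_n^2=\|f\|^2$. Hence (2.1) holds and Section 3 applies.

We use the basis of [Alpert, 1993]. The functions at the root span the polynomials of degree less than $r$. Those at $u=(j,k)$ span the functions supported by $I_u=[k2^{-j},(k+1)2^{-j})$ that are such polynomials on each half of $I_u$ and have $r$ vanishing moments. For a tree $T$, the space $S_T$ consists of the piecewise polynomials on the partition obtained by halving all the $I_u$, $u\in T\setminus\{o\}$.

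Least squares on adaptive partitions is studied for bounded responses in [Binev et al., 2007]. Here we let the design decide which partitions are allowed, through a local version of the stability condition of [Cohen et al., 2013]. For a dyadic interval $I$, let $e_I(x)\in\mathbb R^r$ be the vector of orthonormal Legendre polynomials on $I$, extended by zero. Then $|e_I|^2\le r^2/|I|$. Call $I$ *good* if

$$\|B_I-\mathrm{Id}\|_{\rm op}\le\frac12,\qquad\text{where }B_I=\frac1n\sum_ie_I(X_i)e_I(X_i)^\top.$$

Let $\mathcal I(u)$ consist of $[0,1)$ and of both halves of $I_v$, for each $v\neq o$ on the path from $o$ to $u$, including $u$. Let $\Gamma$ be the set of nodes $u$ for which all intervals of $\mathcal I(u)$ are good. If $u\in\Gamma\setminus\{o\}$, then $I_u$ contains two distinct design points. So $\Gamma$ is finite, and is either empty or a tree. Moreover,

$$\tfrac12\|f\|^2\le\|f\|_n^2\le\tfrac32\|f\|^2\qquad\text{for }f\in S_\Gamma.\tag{5.1}$$

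Let $(\hat T,\check s_n)$ minimize

$$\frac1n\sum_i(Y_i-f(X_i))^2+\frac{KD_T}n$$

over trees $T\subset\Gamma$ and $f\in S_T$. If $\Gamma$ is empty, put $\hat T=\emptyset$ and $\check s_n=0$. Finally, write $b_j=\sum_k|\beta_{jk}(s)|^2$ and $\mathcal B^\delta_{2,\infty}=\{s:\sup_j2^{2j\delta}b_j<\infty\}$.

**Theorem 5.1.** *Let $K>(1+\sqrt{2\log4})^2$. For both designs and every $\alpha>0$,*

$$MS(\check s,\rho^{(\alpha)})=\mathcal T^\alpha\cap\mathcal B_{2,\infty}^{\alpha/(2\alpha+1)}.$$

*For any other procedure, the part of its maxiset lying outside this space is $G_{\rm tree}$-negligible.*

**Proof:** Throughout, $G=G_{\rm tree}$ and $\rho=\rho^{(\alpha)}$.

*Upper bound on the risk.* We first construct $\Gamma^-\subset\Gamma$ such that

$$\mathbb P(u\notin\Gamma^-)\le C2^{j(u)}/n.\tag{5.2}$$

Consider the grid, and a polynomial $P$ of degree less than $r$. The difference between $\|P1_I\|_n^2$ and $\|P1_I\|^2$ is at most $1/n$ times the total variation of $P^21_I$. By scaling and equivalence of norms, this is at most $C\|P1_I\|^2/(n|I|)$. So we can take the deterministic set $\Gamma^-=\{u:2^{j(u)}\le cn\}$, with $c>0$ small.

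For the independent design, let $B_I^-$ be $B_I$ with the term $i=1$ deleted. Call $I$ safe if $n|I|\ge4r^2$ and $\|B_I^--\mathrm{Id}\|_{\rm op}\le1/4$. Safe intervals are good. In Frobenius norm,

$$\mathbb E\|B_I^--\mathrm{Id}\|_F^2\le\frac1n\int|e_I|^4+\frac r{n^2}\le\frac{2r^3}{n|I|}.$$

So $I$ is unsafe with probability at most $32r^3/(n|I|)$. Define $\Gamma^-$ like $\Gamma$, using safe intervals. It is independent of $X_1$, and a union bound over $\mathcal I(u)$ gives (5.2).

Fix a tree $T$, and put $T'=T\cap\Gamma$ and $f=s-s_{T\cap\Gamma^-}$. Then $s-s_{T'}=f-f_{T'}$, so $\|s-s_{T'}\|\le\|f\|$. The bound on $e_I$ gives $|f_{T'}|\le r^2f^*$, where $f^*$ is the dyadic maximal function of $|f|$. Doob's inequality $\|f^*\|\le2\|f\|$ then yields

$$\mathbb E\|s-s_{T'}\|_n^2\le(1+2r^2)^2\,\mathbb E\|f\|^2.\tag{5.3}$$

For the grid, this holds because $f$ is deterministic. For the independent design, the left side equals $\mathbb E(s-s_{T'})^2(X_1)$ by exchangeability, and $f$ is independent of $X_1$.

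If $\Gamma$ is empty, then $\|\check s_n-s\|=\|f\|$. Otherwise (5.1) gives

$$\|\check s_n-s\|^2\le2\|s-s_{T'}\|^2+8\|\check s_n-s\|_n^2+8\|s-s_{T'}\|_n^2.$$

By (2.4) and (4.1), the expectation of $\|\check s_n-s\|_n^2$ given the design is at most $C(\|s-s_{T'}\|_n^2+|T|/n)$. Using (5.3) and then (5.2), we obtain

$$\mathcal R_n(\check s,s)\le C\Big(\|s-s_T\|^2+\frac{|T|}n+\sum_jb_j\min(1,2^j/n)\Big).$$

If $b_j\le R2^{-2j\alpha/(2\alpha+1)}$ for all $j$, the last sum is at most $CR\rho_n$. Optimizing over $T$ proves that the stated space is contained in the maxiset.

*Converse inclusion.* Let $j\ge1$ and $n=2^{j-1}$. With probability at least $1/2$, a given interval $I_u$ of level $j$ contains no design point. In that case $\beta_u(\check s_n)=0$. Hence $b_j\le2\mathcal R_n(\check s,s)$, which gives the Besov condition.

Now let $n$ be arbitrary, and let $\check s_T$ be the least squares estimator on a tree $T\subset\Gamma$. Given the design, its coefficient vector is Gaussian, with covariance at least $\frac2{3n}\mathrm{Id}$ by (5.1). Whatever its mean,

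$$\mathbb E\left[e^{-100n\|\check s_T-s\|^2}\,\middle|\,X_1,\dots,X_n\right]\le(1+400/3)^{-|T|/2}\le(4e)^{-|T|}.$$

Summing over trees and using (4.1), we get $\mathbb E\exp(|\hat T|-100n\|\check s_n-s\|^2)\le1$. Therefore $\mathbb E|\hat T|\le100n\mathcal R_n(\check s,s)$. Since $\|s-s_{\hat T}\|\le\|s-\check s_n\|$, (4.2) gives

$$Q_n(s)\le\mathbb E\left[\|s-s_{\hat T}\|^2+3|\hat T|/n\right]\le301\,\mathcal R_n(\check s,s).$$

This gives the tree condition, and the maxiset is identified.

*Optimality.* Let $\tilde s$ be any procedure, and suppose that $E=\{g:gs\in MS(\tilde s,\rho)(R)\}$ has positive measure. Theorem 3.3 gives $s\in\mathcal T^\alpha$. The stated space is $\bar G$-invariant, so it remains to prove the Besov condition for $s$.

Let $\tau_u\in\bar G$ change the sign at $u$ only, and put $E_u=E\cap E\tau_u$. As $j(u)\to\infty$, $\tau_u$ tends to the identity. By continuity of translations in $L_1(\mu)$, we have $\mu(E_u)\ge\mu(E)/2$ for all $u$ of large enough level $j$. Fix such a level, let $n=2^{j-1}$, and for $g=(\xi,\pi)$ put

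$$\ell_u(g)=\mathbb E_{gs}|\beta_{\pi u}(\tilde s_n)-\beta_{\pi u}(gs)|^2.$$

The functions $gs$ and $g\tau_us$ agree outside $I_{\pi u}$, and their coefficients at $\pi u$ are opposite. With probability at least $1/2$ this interval contains no design point, and on that event the two laws of the data coincide. Thus

$$\ell_u(g)+\ell_u(g\tau_u)\ge|\beta_u(s)|^2.$$

The map $g\mapsto g\tau_u$ preserves $E_u$ and $\mu$, so $\int_E\ell_u\,d\mu\ge\mu(E)|\beta_u(s)|^2/4$. On $E$, the sum of the $\ell_u$ over level $j$ is at most $R\rho_n$. Hence $b_j\le4R\rho_{2^{j-1}}$ for all large $j$, as required. □

## 6. Conclusion

In the white noise model, penalties proportional to the dimension suffice to dominate every symmetric procedure in the maxiset sense. The symmetry group determines the union of all symmetric maxisets, through the complexity $|m|+\log|Gm|$. If any procedure attains this union at one polynomial rate, then penalizing by this complexity attains it at every rate. Massart's strategy does not reach this bound, while tree selection reaches it for the group of the dyadic tree.

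For that group, the cost of sampling on a uniform random design or a shifted grid is exactly the condition $s\in\mathcal B_{2,\infty}^{\alpha/(2\alpha+1)}$, with no boundedness or continuity assumption. The deterministic grid $i/n$ is not covered: the law of the data then depends on the representative chosen for $s\in\mathbb L_2$, so a maxiset would have to involve pointwise conditions.
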